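# The Price of a Changing Sparsity Pattern in Dynamic Covariance Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dynamic covariance model, a $p\times p$ covariance matrix varies smoothly over time and is sparse at each time, while the positions of its nonzero entries may move. We show that this movement has a statistical price of polynomial order, and we determine it. Suppose that the matrix has smoothness $\beta$ in the spectral norm and at most $c_0$ nonzero entries per row, and that $p\ge n^{1+\delta}$. The minimax rate in the spectral norm, uniformly over time, is $(c_0^2\log p/n)^{\beta/(2\beta+1)}$ when the pattern is fixed but unknown. It is $\sqrt{c_0}\,(c_0\log p/n)^{\beta/(2\beta+1)}$ when the pattern may change. Under $\ell_q$ sparsity with $q>0$, the exponents of $n$ differ as well. We find the rate at every intermediate speed of change, and show that Gaussian graphical models with freely changing graphs have the same rate. One estimator attains these rates without knowing the sparsity, the smoothness, the speed of change, or whether it is the covariance matrix or its inverse that is sparse. The lower bounds are built from expander graphs that are continually redrawn.

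**Key Words:** *Adaptive estimation; Dynamic covariance; Expander graph; Minimax rate; Sparsity; Spectral norm; Time-varying graphical model.*

## 1 Introduction

The dependence among a large number of variables, such as brain regions or asset returns, often changes while the data are being collected. Existing associations become stronger or weaker. The network is also rewired, with some associations disappearing and others taking their place. It is natural to ask whether the second kind of change makes estimation harder than the first.

The static problem is well understood. Thresholding estimates a covariance matrix whose rows lie in an $\ell_q$ ball of radius $c_0$ at the spectral norm rate $c_0(\log p/n)^{(1-q)/2}$ (Bickel and Levina, 2008; Rothman et al., 2009). Cai and Zhou (2012) proved that this rate is optimal, and Cai et al. (2016) treated precision matrices.

Chen and Leng (2016) studied dynamic covariance models (DCMs), in which $\Sigma(u)$ is sparse for each value of an index $u$ and the pattern may depend on $u$ in any way. They showed that kernel smoothing followed by thresholding converges uniformly in $u$, at the static rate with $n$ replaced by $n^{4/5}$. They also gave a lower bound for bounded $c_0$. Related upper bounds are in Chen et al. (2013), Chen et al. (2019) and Wang et al. (2021). Time-varying precision matrices were studied by Zhou et al. (2010), Lu et al. (2018) and Xu et al. (2020); Lu et al. include lower bounds in the entrywise and $\ell_1$ norms.

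These analyses measure smoothness entry by entry and error in a matrix norm. Entrywise smoothness allows the matrix to move $c_0$ times faster in the spectral norm than its entries do, and this hides the effect of rewiring (Remark 2). We measure smoothness and error in the same norm. That is, we ask that the variance of every normalized linear combination of the variables be smooth in $u$. Balancing bias against variance then suggests the rate
$$\min_h\ \big[h^\beta+c_0\{\log p/(nh)\}^{(1-q)/2}\big].$$

The main purpose of this paper is to show that this rate is correct for a fixed pattern but unattainable, by a polynomial factor, for a changing one. We find the minimax rate as a function of the time $\tau$ that the pattern needs to turn over. For example, with exactly sparse rows and $p\ge n^{1+\delta}$, uniform consistency is possible for a fixed pattern if and only if $n\gg c_0^2\log p$. For a changing pattern the condition is $n\gg c_0^{2+1/(2\beta)}\log p$. We extend the theory to sparse precision matrices, one of the directions proposed by Chen and Leng (2016), and we give a data-driven choice of the tuning parameters that attains the optimal rates. To our knowledge, this separation between fixed and changing patterns has not been established before.

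Section 2 describes the model and the estimators. Section 3 states the results and the tuning procedure. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 The Model and Methodology

Let $(Y_i,U_i)$, $i=1,\dots,n$, be independent copies of $(Y,U)\in\mathbb R^p\times[0,1]$, with $E(Y\mid U)=0$ and $\mathrm{Cov}(Y\mid U=u)=\Sigma(u)$. Write $\Omega(u)=\Sigma(u)^{-1}$. For a matrix, $\|\cdot\|$ is the spectral norm and $|\cdot|_{\max}$ is the largest absolute entry.

Let $\mathcal U_\tau=\mathcal U_\tau(q,c_0,\beta,L)$ be the set of symmetric $p\times p$ matrix functions $F$ on $[0,1]$, with eigenvalues in $[1/M,M]$, such that
$$\max_j\sum_{l=1}^p\sup_{u\in\mathcal I}|F_{jl}(u)|^q\le c_0\quad\text{for every interval }\mathcal I\subset[0,1]\text{ of length at most }\tau,\tag{1}$$
$$\|F^{(\ell)}(u)-F^{(\ell)}(u')\|\le L|u-u'|^{\beta-\ell}\quad\text{for all }u,u',\qquad \ell=\lceil\beta\rceil-1.\tag{2}$$
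We use the convention $0^0=0$.

For $\tau=0$, (1) is the sparsity condition of Chen and Leng (2016), and the pattern is free to change. For $\tau=1$ and $q=0$, all the matrices $F(u)$ are supported on one unknown sparse graph. We call $\tau$ the *turnover time*. Condition (2) does not involve $\tau$, so any dependence of the risk on $\tau$ is due to rewiring alone. The banded and autoregressive examples of Chen and Leng (2016) satisfy (2) with $L$ independent of $p$.

Fix an integer $r\ge\beta$ and a large constant $A$. Put
$$\lambda(h)=\sqrt{\frac{\log p}{nh}},\qquad \lambda_h=A\lambda(h),\qquad \mathcal H=\{h=2^{-i}: i\ge0,\ \lambda_h\le1\}.$$
Split the sample into three parts $\mathcal D_1,\mathcal D_2,\mathcal D_3$, each of size at least $\lfloor n/3\rfloor$. For $h\in\mathcal H$, let $\mathcal I(u,h)\subset[0,1]$ be an interval of length $h$ that contains $u$. Within each part, fit a polynomial of degree less than $r$ by least squares to the observations in $\mathcal I(u,h)$, and let $w_i(u,h)$ be the weights of the fitted value at $u$. The weights are set to zero if the fit is not unique. Define
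$$S_h^{(m)}(u)=\sum_{i\in\mathcal D_m}w_i(u,h)Y_iY_i^T .$$

As in Rothman et al. (2009), let $\mathcal T_\lambda$ be a thresholding rule, applied entrywise, with $\mathcal T_\lambda(z)=0$ for $|z|\le\lambda$ and $|\mathcal T_\lambda(z)-z|\le\lambda$ for all $z$. Let $[F]$ denote the symmetric matrix $F$ with its eigenvalues truncated to $[1/M,M]$. For a sparse covariance matrix we use the local polynomial version of the DCM estimator,
$$\big[\mathcal T_{2\lambda_h}\{S_h^{(1)}(u)\}\big].\tag{3}$$

For a sparse precision matrix we first compute a pilot estimate $\tilde\Omega(u)$, which depends on $g\in\mathcal H$ and $b>0$. Its $j$th column solves
$$\min\|\omega\|_1\quad\text{subject to}\quad S_g^{(1)}(u)\omega-\mathbf e_j\in\lambda_g\mathbb B_\infty+b\,\mathbb B_2,\quad\|\omega\|_2\le M,\tag{4}$$
and is zero if (4) is infeasible. Here $\mathbb B_\infty$ and $\mathbb B_2$ are the unit balls of $\ell_\infty$ and $\ell_2$. This is the program of Cai et al. (2011), with a Euclidean allowance for the smoothing bias. With $\tilde\Omega_i=\tilde\Omega(U_i)$, we then apply a local form of the bias correction of Janková and van de Geer (2015):
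$$\big[\mathcal T_{2A'\lambda(h)}\{\check\Omega(u)\}\big],\qquad \check\Omega(u)=\sum_{i\in\mathcal D_2}w_i(u,h)\big(\tilde\Omega_i+\tilde\Omega_i^T-\tilde\Omega_i^TY_iY_i^T\tilde\Omega_i\big),\tag{5}$$
where $A'$ is a second large constant.

To obtain a whole curve, divide $[0,1]$ into $n$ equal cells and place $r$ equally spaced nodes in each. An estimator is computed at the nodes, interpolated on each cell by a polynomial of degree less than $r$, and truncated again by $[\cdot]$. It is therefore positive definite at every $u$.

## 3 Theory

**Regularity Conditions:**

(a) $U$ has a density $f$ on $[0,1]$ with $1/M\le f\le M$, where $M\ge2$.

(b) $E[\exp\{(x^TY)^2/(3M)\}\mid U]\le2$ for every unit vector $x$.

(c) $n^\delta\le p\le \mathrm e^n$ for some $\delta>0$, and $n$ is sufficiently large.

(d) $0\le q<1$, $0<\beta\le r$, $c_0\ge2$, $L\ge1$ and $0\le\tau\le1$.

Condition (b) holds for conditionally Gaussian data with $\|\Sigma(u)\|\le M$. The parameters $p,c_0,L,\tau$ may vary with $n$. The positive constants $c$ and $C$ depend only on $M,r,\delta,\beta,q$.

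With bandwidth $h$, at most $s(h)$ entries of a row exceed the noise level $\lambda(h)$, and the static rate is $\rho(h)$, where
$$s(h)=c_0\lambda(h)^{-q},\qquad\rho(h)=s(h)\lambda(h)=c_0\Big(\frac{\log p}{nh}\Big)^{(1-q)/2}.$$
For $\kappa\in\{0,\tfrac12,1\}$, let $h_\kappa$ be the unique positive solution of $Lh^\beta=s(h)^\kappa\lambda(h)$. Explicitly,
$$\rho(h_\kappa)=c_0\Big\{\frac{L}{c_0^{\kappa}}\Big(\frac{\log p}{n}\Big)^{\beta}\Big\}^{\frac{1-q}{2\beta+1-\kappa q}}.$$
Define
$$h^*=\max\{h_{1/2},\min(\tau,h_1)\},\qquad \psi_{\rm d}=L^{\frac1{2\beta+1}}\Big(\frac pn\Big)^{\frac\beta{2\beta+1}},\qquad\psi_\tau=\min\{\rho(h^*),\psi_{\rm d},1\}.\tag{6}$$
The quantity $\psi_{\rm d}$ is the rate of smoothing without thresholding, and it matters only when $p<n$. Finally, let
$$\gamma=\min\big\{1,\ \log(\mathrm e\,\psi_{\rm d}/\psi_\tau)/\log p\big\}^{1/2},$$
so that $(\log p)^{-1/2}\le\gamma\le1$. The minimax risk is
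$$\mathcal R_\tau=\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal U_\tau}E\sup_{u\in[0,1]}\|\hat\Sigma(u)-\Sigma(u)\|,$$
where the supremum also runs over the distributions satisfying (a) and (b).

**Theorem 1.** *[Minimax rate at every turnover time] Under Conditions (a)–(d),*
$$c\,\gamma\,\psi_\tau\le\mathcal R_\tau\le C\psi_\tau .$$
*In particular, if $p\ge n^{1+\delta}$, then*
$$\mathcal R_\tau\asymp\min\Big\{1,\ c_0\Big(\frac{\log p}{nh^*}\Big)^{(1-q)/2}\Big\}.$$
*The lower bound holds for Gaussian data and for the loss at a single value of $u$.*

The condition $p\ge n^{1+\delta}$ is also used by Cai and Zhou (2012). For smaller $p$ the bounds still match whenever $\psi_\tau\le p^{-\delta}\psi_{\rm d}$, and they never differ by more than a factor of order $\sqrt{\log p}$.

The effective sample size is thus $nh^*$, and there are three regimes.

- If $\tau\ge h_1$, rewiring costs nothing, and the usual balance of bias and variance gives the right answer.
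- If $h_{1/2}\le\tau\le h_1$, the effective sample size is $n\tau$. No method improves on the static rate for the data from one turnover period, even though the matrix hardly moves in the spectral norm during that period.
- If $\tau\le h_{1/2}$, the price stops growing, and the optimal bandwidth is $h_{1/2}$.

For $q=0$, $\rho(h_{1/2})/\rho(h_1)=c_0^{1/(4\beta+2)}$. For $q>0$ and bounded $c_0$ and $L$, this ratio is a positive power of $n/\log p$. Table 1 gives the twice differentiable case.

**Table 1:** Minimax rates, when below one, for $\beta=2$, $L=1$ and $p\ge n^{1+\delta}$. Here $\zeta=\log p/n$.

| Smoothness | Pattern | Rate for $q=0$ | Consistency for $q=0$ | Rate for bounded $c_0$ |
|---|---|---|---|---|
| Spectral | Fixed ($\tau=1$) | $c_0^{4/5}\zeta^{2/5}$ | $n\gg c_0^{2}\log p$ | $\zeta^{2(1-q)/(5-q)}$ |
| Spectral | Free ($\tau=0$) | $c_0^{9/10}\zeta^{2/5}$ | $n\gg c_0^{9/4}\log p$ | $\zeta^{2(1-q)/(5-q/2)}$ |
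| Entrywise (Remark 2) | Either | $c_0\zeta^{2/5}$ | $n\gg c_0^{5/2}\log p$ | $\zeta^{2(1-q)/5}$ |

**Remark 1.** The lower bound rests on the following observation. An expander graph of degree $s$ has an adjacency matrix of norm about $s$, but two such graphs differ by only $O(\sqrt s)$ in norm, because they share their leading component. A network with edge weights $\epsilon$ can therefore be replaced completely in time $h$ without violating (2), provided that $\epsilon\sqrt s\lesssim Lh^\beta$. If $\epsilon$ is a small multiple of $\lambda(h)$, no edge lives long enough to be detected. The shared component has norm $\epsilon s$ and persists, but it is dense. Once it is given random signs, it cannot be estimated when $p\gg n$.

Bipartite perturbations of the identity were used in the static problem by Cai and Zhou (2012). Here the graphs must also be expanders, and the information has to be bounded over many successive graphs with a common leading component.

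**Remark 2.** Suppose that $\|\cdot\|$ is replaced by $|\cdot|_{\max}$ in (2), as in the earlier literature. For $p\ge n^{1+\delta}$, our proofs then give the minimax rate $\min\{\rho(h_0),1\}$ for every $\tau$, so rewiring has no visible effect. For $\beta=2$, the bound of Chen and Leng (2016) exceeds $\rho(h_0)$ by the factor $(\log p)^{(1-q)/10}$.

We next consider conditional independence graphs. Let $\mathcal R'_\tau$ be the minimax risk for estimating $\Omega$ under the same loss, when $\Omega\in\mathcal U_\tau$.

**Theorem 2.** *[Dynamic graphical models] Under Conditions (a)–(d), $\mathcal R'_\tau\ge c\gamma\psi_\tau$ for every $\tau$, already for Gaussian data. Moreover, $\mathcal R'_\tau\le C\psi_\tau$ whenever*
$$h^*\le h_{1/2}\max\{1,\rho(h_{1/2})^{-2}\}.\tag{7}$$
*In particular, if the graph is free to change and $p\ge n^{1+\delta}$, then $\mathcal R'_0\asymp\min\{\rho(h_{1/2}),1\}$.*

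Condition (7) always holds when $\tau\le h_{1/2}$. For $q=0$ we have $\rho(h_{1/2})^2h_1/h_{1/2}=\rho(h_0)^2$, so (7) holds for every $\tau$ when $\rho(h_0)\le1$. The rate contains no additional factor involving the matrix $\ell_1$ norm of $\Omega(u)$.

### Choosing the bandwidth and the threshold

The bandwidth $h^*$ depends on five unknown parameters. Chen and Leng (2016) tune their estimator by cross-validation on random subsets of the variables and by a Frobenius criterion. We validate instead on a few linear combinations of the variables, namely those on which the competing estimates disagree most. At each node $u$ we proceed as follows.

1. *Candidates.* Let $F_1,F_2,\dots$ consist of the matrices (3), the matrices $[S_h^{(1)}(u)]$, and the inverses of the matrices (5), for all $g,h\in\mathcal H$ and all $b=2^{-i}\in[1/n,1]$.

2. *Directions.* For each pair of candidates, take a unit eigenvector of their difference whose eigenvalue is largest in absolute value. Call the set of these vectors $\mathcal X$.

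3. *Validation.* For $x\in\mathcal X$, form the closed intervals $x^TS_h^{(3)}(u)x\pm2\lambda_h$, $h\in\mathcal H$. Find the largest $\hat h\in\mathcal H$ such that the intervals with $h\le\hat h$ have a common point. Let $\hat\theta(x)$ be the midpoint of their intersection.

4. *Selection.* Choose the candidate $F$ that minimizes $\max_{x\in\mathcal X}|x^TFx-\hat\theta(x)|$.

Interpolation gives the final estimator $\hat\Sigma$. If $\mathcal H$ is empty, put $\hat\Sigma=I$. Step 3 is the method of Lepski (1990), in the form given by Goldenshluger and Nemirovski (1997). Steps 2 and 4 adapt the minimum distance selection of Yatracos (1985) and Goldenshluger (2009) to the spectral norm. The procedure requires polynomially many convex programs and eigendecompositions.

**Theorem 3.** *[Adaptation] There are constants $A$ and $A'$, depending only on $M,r,\delta$, with the following property. Under Conditions (a)–(d), suppose either that $\Sigma\in\mathcal U_\tau$, or that $\Omega\in\mathcal U_\tau$ and (7) holds. Then*
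$$E\sup_u\|\hat\Sigma(u)-\Sigma(u)\|+E\sup_u\|\hat\Sigma(u)^{-1}-\Omega(u)\|\le C\psi_\tau .$$

Thus adaptation to $(q,c_0,\beta,L,\tau)$ costs only a constant factor when $p\ge n^{1+\delta}$. The proof also shows that the simple estimator (3), with $h\asymp h^*$, attains the rate $\min\{\rho(h^*),1\}$.

## 4 Discussion

Two sparse covariance curves can be equally smooth in the spectral norm and still pose problems of different difficulty, because one of them changes its pattern. The effective sample size of a DCM is governed jointly by smoothness, sparsity and turnover time through (6). Smoothing followed by thresholding remains optimal, but for a changing pattern it needs a polynomially smaller bandwidth than the balance of spectral norm bias and variance suggests.

Several questions remain. First, our bounds may differ by a factor $\sqrt{\log p}$ when the dimension is so small that thresholding gains little. Second, for precision matrices with slow turnover, we do not know whether the lower bound is attained outside (7). Third, we have assumed centered, independent observations; applications such as functional MRI involve an unknown mean and serial dependence. Fourth, the constants $A$ and $A'$ have not been optimized, and we have not studied the finite sample behavior of the tuning procedure.

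## Appendix

Lemmas 4–6 are used for the upper bounds and Lemmas 7–9 for the lower bounds. The constants in Lemmas 4 and 5 depend only on $M$ and $r$.

**Lemma 4.** *Let $F\in\mathcal U_\tau$. On any interval $\mathcal I\subset[0,1]$ of length $h$, each of $F$ and $F^{-1}$ is within $CLh^\beta$, in the spectral norm, of a matrix polynomial of degree less than $r$.*

*Proof.* The Taylor polynomial $P$ of degree $\ell$ at $u_0\in\mathcal I$ satisfies $\|F(u)-P(u)\|\le L|u-u_0|^\beta$. This proves the claim for $F$.

Let $\bar h=(2ML)^{-1/\beta}\le1$. If $h>\bar h$, the zero polynomial serves for $F^{-1}$. Otherwise, enlarge $\mathcal I$ to a subinterval of $[0,1]$ of length $\bar h$. There the eigenvalues of $P$ lie in $[1/(2M),2M]$. Markov's inequality for the polynomials $x^TPx$ gives $\|P^{(i)}\|\le C\bar h^{-i}$ for $i\le r$, and hence $\|(P^{-1})^{(r)}\|\le C\bar h^{-r}$. On $\mathcal I$, the function $P^{-1}$ is therefore within $C(h/\bar h)^r\le C(h/\bar h)^\beta\le CLh^\beta$ of its Taylor polynomial of degree $r-1$. Finally, $\|F^{-1}-P^{-1}\|\le2M^2Lh^\beta$ on $\mathcal I$. □

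**Lemma 5.** *Fix $u$, $h\in\mathcal H$ and one part of the sample. With probability at least $1-C\exp(-cnh)$, the weights $w_i=w_i(u,h)$ reproduce polynomials of degree less than $r$ and satisfy $\sum_i|w_i|\le C$ and $\max_i|w_i|\le C/(nh)$.*

*Let $x_i,x_i'$ be vectors of norm at most one that depend only on $U_1,\dots,U_n$ and on the other parts. Conditionally on these variables, on the event above, with probability at least $1-2\exp(-t)$,*
$$\Big|\sum_iw_i\,x_i^T\{Y_iY_i^T-\Sigma(U_i)\}x_i'\Big|\le C\Big(\sqrt{\frac t{nh}}+\frac t{nh}\Big).$$

*Proof.* Let $\pi(\cdot)$ be the vector of the first $r$ monomials after $\mathcal I(u,h)$ is mapped affinely onto $[0,1]$. Put $K=(nh)^{-1}\sum\pi(U_i)\pi(U_i)^T$, where the sum is over the observations of this part in $\mathcal I(u,h)$. By (a), the eigenvalues of $EK$ lie between two positive constants. By Bernstein's inequality for the $r^2$ entries, the same holds for $K$ with the stated probability. In particular, the window contains at most $Cnh$ observations. The first claim follows from $w_i=(nh)^{-1}\pi(u)^TK^{-1}\pi(U_i)$.

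By (b), the variables $x_i^TY_iY_i^Tx_i'$ have bounded conditional sub-exponential norms. The second claim is Bernstein's inequality for weighted sums of such variables (Vershynin, 2018, Theorem 2.8.2). □

**Lemma 6.** *Let $S,\Theta,B$ be symmetric matrices with $\max_j\sum_l|\Theta_{jl}|^q\le c_1$ and $|S-\Theta-B|_{\max}\le\lambda$. Then*
$$\|\mathcal T_{2\lambda}(S)-\Theta\|\le9c_1\lambda^{1-q}+17\|B\|^2/\lambda .$$

*Proof.* It suffices to bound the $\ell_1$ norm of each row $j$ of the error. Let $\mathcal J$ be the set of $l$ with $|\Theta_{jl}|>\lambda/2$ or $|B_{jl}|>\lambda/2$. Since $\sum_lB_{jl}^2\le\|B\|^2$, we have $|\mathcal J|\le2c_1\lambda^{-q}+4\|B\|^2/\lambda^2$. For $l\in\mathcal J$, the error is at most $3\lambda+|B_{jl}|\le4\lambda+B_{jl}^2/\lambda$. For $l\notin\mathcal J$, we have $|S_{jl}|\le2\lambda$, so the estimate is zero, and these errors sum to at most $c_1\lambda^{1-q}$. □

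For the lower bounds we need a random graph that is an expander with probability one, at every degree, and whose rows are nearly unpredictable. We obtain it by randomizing the barrier argument of Batson et al. (2012); see Srivastava and Vershynin (2013) for a related randomization.

Let $k$ be a multiple of $s$, and split $\{1,\dots,k\}$ into $s$ blocks of equal size. Let $\nu$ be the law of a vector in $\{0,1\}^k$ that has exactly one 1 in each block, placed uniformly and independently across blocks. Write $J=\mathbf 1\mathbf 1^T$.

**Lemma 7.** *There is a random $k\times k$ zero–one matrix $G$ with the following properties.*

*(i) Given the preceding rows, the law of each row is at most $2\nu$.*

*(ii) With probability one, $\|G-(s/k)J\|\le\sqrt{8s}$, all row sums equal $s$, and all column sums are at most $16s$.*

*Proof.* Let $x_j$ be the $j$th row minus $(s/k)\mathbf 1$. Under $\nu$, $Ex_jx_j^T\preceq(s/k)I$. Put $\Delta=4s/k$, $z_j=4s+j\Delta$ and $K_j=\sum_{i\le j}x_ix_i^T$. We choose the rows in turn, maintaining
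$$K_j\prec z_jI,\qquad\Phi_j:=\mathrm{tr}(z_jI-K_j)^{-1}\le1/\Delta .$$
Both hold for $j=0$. Given $j-1$ rows, set
$$R=(z_jI-K_{j-1})^{-1},\qquad Q(x)=x^TRx+\frac{x^TR^2x}{\Delta\,\mathrm{tr}R^2}.$$
The resolvent identity gives $\Phi_{j-1}-\mathrm{tr}R\ge\Delta\,\mathrm{tr}R^2$. In particular $\mathrm{tr}R\le1/\Delta$, so $E_\nu Q\le(s/k)(2/\Delta)=1/2$ and $\nu(Q<1)\ge1/2$. Draw row $j$ from $\nu$ conditioned on $Q(x_j)<1$. This gives (i).

Since $x_j^TRx_j<1$, we have $K_j\prec z_jI$. By the Sherman–Morrison formula,
$$\Phi_j=\mathrm{tr}R+\frac{x_j^TR^2x_j}{1-x_j^TRx_j}\le\mathrm{tr}R+\Delta\,\mathrm{tr}R^2\le\Phi_{j-1}.$$
At the end, $\|G-(s/k)J\|^2=\|K_k\|\le8s$. Each column of $G$ has Euclidean norm at most $\sqrt{8s}+s/\sqrt k\le4\sqrt s$, so its sum is at most $16s$. □

We now define the rewired network. Let $0<h\le H\le1$, $T=\lceil H/h\rceil$ and $0<s\epsilon\le1/128$. Fix a nonnegative $C^\infty$ function $\phi$ that vanishes outside $(-1,1)$ and satisfies $\sum_{t\in\mathbb Z}\phi(x-t)=1$. Thus $\phi(0)=1$. With independent copies $G_0,\dots,G_T$ of $G$, put
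$$\phi_t(u)=\phi(u/H)\phi(u/h-t),\qquad B(u)=\epsilon\sum_{t=0}^T\phi_t(u)G_t,\qquad W(u)=\begin{pmatrix}0&B(u)\\B(u)^T&0\end{pmatrix}.$$
On $[0,1]$ we have $\sum_t\phi_t(u)=\phi(u/H)$, and at most two terms are nonzero at any $u$.

We view $W(u)$ as the weighted adjacency matrix of a bipartite multigraph on $k$ row vertices and $k$ column vertices. Each 1 in $G_t$ gives an edge $e$ of *type* $t$ and weight $\mu_e=\epsilon\phi_t(u)$. Every weighted degree is at most $16s\epsilon\le1/8$. Let $D(u)$ be the diagonal matrix with
$$D_{xx}=\sum_{e\ni x}d(\mu_e),\qquad d(\mu)=\tfrac12\big(\sqrt{1+4\mu^2}-1\big)\le\mu^2 .$$
For $v\in\{-1,1\}^k$ and $V=\mathrm{diag}(v_1,\dots,v_k,1,\dots,1)$, consider the two Gaussian models
$$\Sigma(u)=V\{I+W(u)\}V\qquad\text{and}\qquad\Omega(u)=V\{I-W(u)+D(u)\}V.\tag{8}$$

Closed walks were used to bound chi-square divergences in graphical models by Neykov et al. (2019). In our precision model, walks that retrace their steps would contribute too much. The matrix $I-W+D$ is a Bethe Hessian (Saade et al., 2014), and the correction $D$ cancels those walks exactly.

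Take two realizations of $(G_t)$, and let $\mathcal G$ be the multigraph whose edge set is the disjoint union of their edge sets. In either model, with the same $v$, let $\varphi$ and $\varphi'$ be the two densities at time $u$. Let $\varphi_0$ be the standard normal density, and put $\Lambda(u)=\int\varphi\varphi'/\varphi_0$.

**Lemma 8.** *In both models,*
$$\log\Lambda(u)\le2\sum_{\mathcal C}\prod_{e\in\mathcal C}(2\mu_e),$$
*where the sum is over the simple cycles of $\mathcal G$. Two parallel edges count as a cycle.*

*Proof.* By symmetry we may take $V=I$. A closed walk is *non-backtracking* if, in cyclic order, no directed edge is followed by its own reversal. Its weight is the product of its edge weights. Let $\mathcal Z$ be the sum over $m\ge1$ of $1/m$ times the total weight of such walks of length $m$ in $\mathcal G$. Weighted degrees in $\mathcal G$ are at most $1/4$, so all the series below converge. We first show that $\log\Lambda\le\mathcal Z$.

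In the covariance model, Gaussian integration gives $\Lambda=\det(I-WW')^{-1/2}$. Hence
$$\log\Lambda=\sum_{m\ge1}\frac{\mathrm{tr}(WW')^m}{2m}.$$
The trace counts closed walks of length $2m$ that alternate between the two edge sets. These are non-backtracking, so $\log\Lambda\le\mathcal Z$.

In the precision model, $\Lambda^2=\det\Omega\,\det\Omega'/\det(\Omega+\Omega'-I)$. The matrix $\Omega+\Omega'-I$ is the matrix $I-W+D$ of the multigraph $\mathcal G$. Define $y_e\in[0,\mu_e]$ by $y_e/(1-y_e^2)=\mu_e$, so that $d(\mu_e)=y_e^2/(1-y_e^2)$. For each of the three multigraphs, let $\mathcal Z_y$ be defined like $\mathcal Z$, but with weights $y_e$. The weighted Ihara–Bass identity (Bass, 1992; Watanabe and Fukumizu, 2009) states that
$$\log\det(I-W+D)=-\mathcal Z_y-\sum_e\log(1-y_e^2).\tag{9}$$

To verify (9), let $\mathsf S$ and $\mathsf T$ be the vertex-by-directed-edge incidence matrices of tails and heads. Let $\mathsf P$ be the permutation matrix that reverses directed edges, and let $\mathsf Y=\mathrm{diag}(y_e)$. Then
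$$\exp(-\mathcal Z_y)=\det\{I-\mathsf Y(\mathsf T^T\mathsf S-\mathsf P)\}=\det(I+\mathsf{YP})\,\det\{I-\mathsf S(I+\mathsf{YP})^{-1}\mathsf Y\mathsf T^T\}.$$
The first factor is $\prod_e(1-y_e^2)$. The second is $\det(I-W+D)$, because $(I+\mathsf{YP})^{-1}\mathsf Y=(I-\mathsf Y^2)^{-1}(\mathsf Y-\mathsf Y^2\mathsf P)$ and $\mathsf P\mathsf T^T=\mathsf S^T$.

When (9) is substituted into $\log\Lambda$, the sums over edges cancel. Since each $\mathcal Z_y$ is nonnegative and $y_e\le\mu_e$, we obtain $\log\Lambda\le\mathcal Z/2$.

It remains to bound $\mathcal Z$. A walk of length $m$ has at most $m$ rotations, so $\mathcal Z$ is at most the total weight of one representative from each rotation class. In a non-backtracking closed walk, the first repetition of a vertex closes a simple cycle. We may therefore choose a representative that consists of a rooted, oriented simple cycle followed by a closed walk, possibly empty, at the root. The closed walks at a given vertex have total weight at most 2. A cycle $\mathcal C$ has $2|\mathcal C|\le2^{|\mathcal C|}$ rooted orientations. This proves the lemma. □

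**Lemma 9.** *Fix $U_1,\dots,U_n$, and suppose that each interval $[th,(t+1)h)$, $0\le t<T$, contains at most $N$ of them. In either model (8), let $P_v$ be the law of $(Y_1,\dots,Y_n)$ averaged over $(G_t)$, and let $P_0$ be the standard normal law. With $\theta=256N\epsilon^2$,*
$$\mathrm{KL}(P_v,P_0)\le\log\{1+\chi^2(P_v,P_0)\}\le32\,Ts^2(\mathrm e^\theta-1).$$

*Proof.* The first inequality is Jensen's. For the second, use $1+\chi^2=E\prod_i\Lambda(U_i)$, where the expectation is over two independent realizations of $(G_t)$. Let $\mathcal F_j$ be generated by the first $j$ rows of all these matrices.

Let $W_{<j}(u)$ be the weighted adjacency matrix of the edges of $\mathcal G$ at the row vertices before $j$, and put $R_j(u)=\sum_{m\ge0}\{2W_{<j}(u)\}^m$. This matrix is $\mathcal F_{j-1}$-measurable and symmetric. Its entries are nonnegative, and its row sums are at most 2. Write $x(e)$ for the column vertex of the edge $e$.

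A cycle whose last row vertex is $j$ consists of two distinct edges $e,e'$ at $j$ and a path, possibly empty, from $x(e)$ to $x(e')$ through earlier rows. On $[th,(t+1)h)$ only edges of types $t$ and $t+1$ carry weight, and each weight is at most $\epsilon$. For $u\ge Th$ all weights vanish. Lemma 8 therefore gives
$$\sum_i\log\Lambda(U_i)\le\sum_{j=1}^k\sum_{t=0}^{T-1}Q_{jt},\qquad Q_{jt}=\sum_{\{e,e'\}\subset\mathcal E_{jt}}\Gamma_{jt}\big(x(e),x(e')\big).$$
Here $\mathcal E_{jt}$ is the set of the $4s$ edges at $j$ of type $t$ or $t+1$, the inner sum is over unordered pairs of distinct edges, and
$$\Gamma_{jt}=8\epsilon^2\sum_{i:\,U_i\in[th,(t+1)h)}R_j(U_i).$$
The row sums of $\Gamma_{jt}$ are at most $\theta/16$.

Condition on $\mathcal F_{j-1}$, and suppose first that the four rows defining $\mathcal E_{jt}$ have law $\nu^{\otimes4}$. Label the edges by realization, type and block. Their endpoints $x(e)$ are then independent and uniform on their blocks. Let $\mathcal S$ be an independent, uniformly random subset of the labels. Then
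$$2Q_{jt}=E_{\mathcal S}\sum_{e\in\mathcal S}z_{x(e)},\qquad z_l=4\sum_{e'\notin\mathcal S}\Gamma_{jt}\big(l,x(e')\big).$$
At most four of the edges end at any one column. Hence $0\le z_l\le\theta$ and $\sum_lz_l\le s\theta$. Given $\mathcal S$ and the endpoints of the edges outside it, independence and convexity give
$$E\exp\Big(\sum_{e\in\mathcal S}z_{x(e)}\Big)\le\exp\Big\{\frac{4s}k\sum_l(\mathrm e^{z_l}-1)\Big\}\le\mathrm e^{\xi},\qquad\xi=\frac{4s^2}k(\mathrm e^\theta-1).$$
By Jensen's inequality over $\mathcal S$, $E\exp(2Q_{jt})\le\mathrm e^\xi$ under $\nu^{\otimes4}$.

By Lemma 7(i), the actual conditional law of the four rows is at most $16\nu^{\otimes4}$. Since $\exp(2Q_{jt})-1\ge0$,
$$E\{\exp(2Q_{jt})\mid\mathcal F_{j-1}\}\le1+16(\mathrm e^\xi-1)\le\mathrm e^{16\xi}.$$
The $Q_{jt}$ with even $t$ are conditionally independent, and so are those with odd $t$. The Cauchy–Schwarz inequality gives $E\{\exp(\sum_tQ_{jt})\mid\mathcal F_{j-1}\}\le\exp(8T\xi)$. Applying this for $j=k,\dots,1$ yields $1+\chi^2\le\exp(8kT\xi)$. □

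**Proof of Theorems 1 and 2.** The upper bounds follow from Theorem 3, which is proved below. If $p\ge n^{1+\delta}$, then $\psi_{\rm d}\ge p^c$, so $\psi_\tau=\min\{\rho(h^*),1\}$ and $\gamma\ge c$. It remains to prove the lower bound $c\gamma\psi_\tau$ in the two models.

Write $\psi=\psi_\tau$, and set
$$H=(\psi/L)^{1/\beta}\le1,\qquad h=\min(h^*,H),\qquad\lambda=\lambda(h),\qquad\bar s=\psi/\lambda .$$
Since $\psi\le\rho(h^*)\le\rho(h)$ and $\psi\le\psi_{\rm d}$,
$$\bar s\le s(h),\qquad nH\psi^2=p(\psi/\psi_{\rm d})^{2+1/\beta}\le p\,\psi/\psi_{\rm d}.\tag{10}$$
We also have the following alternative:
$$\text{either}\quad h=H,\qquad\text{or}\quad h\ge\tau\ \text{ and }\ Lh^\beta\ge\sqrt{\bar s}\,\lambda.\tag{11}$$
Indeed, if $h=h^*<H$, then $Lh^\beta<\psi\le\rho(h)$, so $h<h_1$. By (6), this forces $h\ge\tau$. The last inequality in (11) follows from $h\ge h_{1/2}$ and (10). Below, $a\in(0,1/2]$ is a sufficiently small constant.

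*Case 1: $\bar s<128$.* By (11) and $LH^\beta=\bar s\lambda$, we have $H\le Ch$. Hence $nH\psi^2\le C\log p$. The $p$ curves $I-a\psi\phi(u/H)\mathbf e_j\mathbf e_j^T$ belong to $\mathcal U_\tau$ and are $a\psi$ apart at $u=0$. Whether they are used as covariance or as precision matrices, their divergences from the model with identity covariance are at most $Ca^2nH\psi^2\le Ca^2\log p$. Fano's inequality gives the lower bound $c\psi$.

*Case 2: $\bar s\ge128$.* Put
$$s=\lfloor\bar s/128\rfloor,\qquad\epsilon=a\gamma\lambda,\qquad k=s\lfloor p/(2s)\rfloor .$$
Then $a\gamma\psi/256\le s\epsilon\le1/128$, and $nh\ge\log p$ because $\lambda\le1$. By (10), $s^2\le nh\psi^2\le p$, so $p/4\le k\le p/2$. We use the curves (8), padded with an identity block to dimension $p$. We first check that they belong to $\mathcal U_\tau$.

Since $\|W\|\le1/8$ and $\|D\|\le1/8$, their eigenvalues lie in $[1/2,2]$.

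By (11), either $T=1$ or $\tau\le h$. Thus at most three of the $\phi_t$ are active on an interval of length $\tau$. The left side of (1) is at most
$$9/8+48s\epsilon^q\le9/8+3c_0/8\le c_0 .$$

For smoothness, write
$$B(u)=\epsilon\,\frac sk\,\phi(u/H)\,J+\epsilon\sum_t\phi_t(u)\Big(G_t-\frac skJ\Big).$$
For $i\le r$, the $i$th derivative of the first term has norm at most $C\epsilon sH^{-i}$. By Lemma 7, that of the second has norm at most $C\epsilon\sqrt s\,h^{-i}$. Since $d$ is smooth with $d(0)=d'(0)=0$, that of $D$ has norm at most $Cs\epsilon^2h^{-i}\le C\epsilon h^{-i}$. Using these bounds with $i=\ell$ and $i=\ell+1$, and then (11), the Hölder constant in (2) is at most
$$C\big(\epsilon sH^{-\beta}+\epsilon\sqrt s\,h^{-\beta}\big)\le CaL\le L.$$

Next we bound the information. We have $T\le2n$ and $nh\ge\log p\ge\delta\log n$. By a Chernoff bound, the design satisfies the hypothesis of Lemma 9 with $N=Cnh$, with probability at least $1/2$. Condition on such a design. Then $\theta=Ca^2\gamma^2\log p$, so $\mathrm e^\theta\le\mathrm e\,\psi_{\rm d}/\psi$ for small $a$, by the definition of $\gamma$. Using $T\le2H/h$ and (10),
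$$\mathrm{KL}(P_v,P_0)\le32Ts^2\theta\,\mathrm e^\theta\le CnH(s\epsilon)^2\,\frac{\psi_{\rm d}}\psi\le Ca^2p\le\frac k{32}.$$

By the Varshamov–Gilbert lemma, there is a set $\mathcal V\subset\{-1,1\}^k$ with $\log|\mathcal V|\ge k/8$ and pairwise Hamming distances at least $k/4$ (Massart, 2007, Lemma 4.7). Let $v$ be uniform on $\mathcal V$. By Fano's inequality, every estimator of $v$ is wrong with probability at least $1-(k/32+\log2)/(k/8)\ge1/2$.

At $u=0$, the upper right block in (8) is $\pm\epsilon\,\mathrm{diag}(v)G_0$, with a sign fixed by the model. Whatever $G_0$ is, this block maps the unit vector $\mathbf 1/\sqrt k$ to $\pm\epsilon s\,v/\sqrt k$. For distinct elements of $\mathcal V$, these images are at least $\epsilon s$ apart. An estimate of the matrix with error less than $\epsilon s/2$ therefore identifies $v$. Allowing for the probability of the design event, the risk is at least $\epsilon s/8\ge c\gamma\psi$. □

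**Proof of Theorem 3.** Both $\Sigma$ and $\hat\Sigma$ have eigenvalues in $[1/M,M]$. The loss is therefore bounded, and it suffices to treat the covariance loss. We may assume that $\psi=\psi_\tau$ is smaller than a suitable constant. By Weyl's inequality, the truncation $[\cdot]$ at most doubles the error of an estimate.

*Step 1: the bandwidths.* Suppose that $\psi=\rho(h^*)$. Then $\lambda(h^*)<1$, so $s(h^*)\ge1$ and $\lambda(h^*)\le\psi$. Also $L(h^*)^\beta\le\psi$, because either $h^*=h_{1/2}$ or $h^*\le h_1$. Hence $h^*\le1$, and $\mathcal H$ contains a point of $(h^*/2,h^*]$.

If instead $\psi=\psi_{\rm d}$, then $h_{\rm d}=p/(n\psi^2)$ satisfies $Lh_{\rm d}^\beta=\psi$ and $\lambda(h_{\rm d})\le\psi$. Hence $\mathcal H$ contains a point of $(h_{\rm d}/2,h_{\rm d}]$.

In both cases,
$$n^{-1/2}\le\eta:=\lambda(h_0)=Lh_0^\beta=\min_h\max\{Lh^\beta,\lambda(h)\}\le\psi,\tag{12}$$
and $\mathcal H$ contains a point of $(h_0/2,h_0]$.

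*Step 2: the good event.* We apply Lemma 5, with $t$ a large multiple of $\log p$, for every $h\in\mathcal H$ in the following situations:

- on $\mathcal D_1$, at the nodes and at the points $U_i$, $i\in\mathcal D_2$, with coordinate vectors and normalized columns of $\Omega$ at that point;
- on $\mathcal D_2$, at the nodes, with the columns of $\tilde\Omega_i/M$;
- on $\mathcal D_3$, at the nodes, with the vectors in $\mathcal X$.

By (c), the number of applications is polynomial in $p$. For large $A$, with probability at least $1-1/n$, all the weight bounds hold and all these deviations are at most $\lambda_h/M$.

Write $\bar\Sigma_h(u)=\sum_iw_i(u,h)\Sigma(U_i)$. Taking $t=Cp$ over a $1/4$-net of the sphere, we may also require that
$$\|S_h^{(1)}(u)-\bar\Sigma_h(u)\|\le C\Big(\sqrt{\frac p{nh}}+\frac p{nh}\Big)\tag{13}$$
at every node. We work on this event. By (12), its complement contributes at most $C/n\le C\psi$ to the risk. Lemma 4 and polynomial reproduction give
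$$\|\bar\Sigma_h(u)-\Sigma(u)\|\le C_1Lh^\beta,\tag{14}$$
and likewise for $\Omega$. Here $C_1=C_1(M,r)\ge1$, and we take $A\ge2C_1$.

*Step 3: a good candidate for a sparse covariance matrix.* If $\psi=\psi_{\rm d}$, then (13) and (14) show that $[S_h^{(1)}(u)]$, with $h\in(h_{\rm d}/2,h_{\rm d}]$, has error at most $C\psi$. This holds in both models.

From now on let $\psi=\rho(h^*)$ and $h\in\mathcal H\cap(h^*/2,h^*]$. Suppose that $\Sigma\in\mathcal U_\tau$.

If $h^*=h_{1/2}$, apply Lemma 6 with $\Theta=\Sigma(u)$ and $B=\bar\Sigma_h(u)-\Sigma(u)$. By (14), $\|B\|^2\le C_1^2s(h)\lambda(h)^2$. The error of (3) is thus at most $C\rho(h)\le C\psi$.

Otherwise $h\le\min(\tau,h_1)$. By (1), the rows of $\bar\Sigma_h(u)$ lie in an $\ell_q$ ball of radius $Cc_0$. Apply Lemma 6 with $\Theta=\bar\Sigma_h(u)$ and $B=0$, and then use (14). The error of (3) is at most $C\{\rho(h)+Lh^\beta\}\le C\psi$.

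*Step 4: a good candidate for a sparse precision matrix.* Suppose that $\Omega\in\mathcal U_\tau$ and (7) holds. If $\rho(h_{1/2})\ge1$, then (7) would give $h^*=h_{1/2}$, contradicting $\rho(h^*)<1$. So $\rho(h_{1/2})<1$, and (7) yields
$$\rho(h_{1/2})\lambda(h_{1/2})\le\lambda(h^*),\qquad\rho(h_{1/2})^2\le\rho(h^*).\tag{15}$$
In particular, $\rho(h_{1/2})$ is small. Choose $g\in\mathcal H\cap(h_{1/2}/2,h_{1/2}]$, and write $s=s(g)$ and $\lambda=\lambda(g)$. Choose $b$ on its grid with $MC_1\sqrt s\lambda\le b\le2MC_1\sqrt s\lambda$.

Fix a point $U_i$, $i\in\mathcal D_2$, and let $\omega$ be a column of $\Omega$ there. At this point $S_g^{(1)}=\Sigma+B+\Xi$, where
$$\|B\|\le C_1\sqrt s\lambda,\qquad|\Xi|_{\max}\le\lambda_g,\qquad\|\Xi\omega\|_\infty\le\lambda_g .$$
Thus $\omega$ is feasible in (4). Let $\Delta$ be the difference between the solution and $\omega$, and put $z=\|\Delta\|_2+\sqrt s\lambda$.

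At most $s$ entries of $\omega$ exceed $\lambda$ in absolute value, and the others have $\ell_1$ norm at most $s\lambda$. Since $\|\omega+\Delta\|_1\le\|\omega\|_1$, it follows that $\|\Delta\|_1\le2\sqrt s\,z$. Feasibility of both vectors gives
$$\frac{\|\Delta\|_2^2}{M}\le\Delta^T\Sigma\Delta\le2\lambda_g\|\Delta\|_1+2b\|\Delta\|_2+\|B\|\,\|\Delta\|_2^2+\lambda_g\|\Delta\|_1^2\le C\sqrt s\lambda z+C\rho(g)z^2 .$$
Because $\rho(g)$ is small, $z\le C\sqrt s\lambda$. By (15), $\|\Delta\|_2^2\le C\lambda(h)$, where $C$ depends only on $M,r,A$.

The conditional mean of the $i$th matrix in the sum (5) is
$$\Omega(U_i)-\{\tilde\Omega_i-\Omega(U_i)\}^T\Sigma(U_i)\{\tilde\Omega_i-\Omega(U_i)\}.$$
The entries of the second term are at most $C\lambda(h)$ in absolute value. With Step 2, this gives
$$\Big|\check\Omega(u)-\sum_{i\in\mathcal D_2}w_i(u,h)\Omega(U_i)\Big|_{\max}\le A'\lambda(h)$$
for a suitable $A'$. The argument of Step 3 now applies with $\Omega$ in place of $\Sigma$. So (5) is within $C\psi$ of $\Omega(u)$, and its inverse is within $C\psi$ of $\Sigma(u)$.

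*Step 5: selection and interpolation.* For $h\le h_0$ we have $Lh^\beta\le\lambda(h)$. By Step 2 and (14), all validation intervals with $h\le h_0$ contain $x^T\Sigma(u)x$. Hence $\hat\theta(x)$ lies in the interval with $h\in(h_0/2,h_0]$, and
$$\max_{x\in\mathcal X}|\hat\theta(x)-x^T\Sigma(u)x|\le C\eta .$$
Let $\hat F$ be the selected candidate and $F$ any other. The set $\mathcal X$ contains a vector at which $|x^T(\hat F-F)x|=\|\hat F-F\|$. By the selection rule,
$$\|\hat F-F\|\le2\max_{x\in\mathcal X}|x^TFx-\hat\theta(x)|\le2\|F-\Sigma(u)\|+C\eta .$$
Take $F$ from Step 3 or Step 4. By (12), $\|\hat F-\Sigma(u)\|\le C\psi$ at every node.

Interpolation at $r$ equally spaced nodes has a Lebesgue constant depending only on $r$. By Lemma 4, the error at any $u$ is therefore at most $C(\psi+Ln^{-\beta})$. Since $h_0\ge1/n$, we have $Ln^{-\beta}\le\eta\le\psi$. □

**Proof of Remark 2.** For the upper bound we may assume that $\rho(h_0)$ is small. Take $h\in\mathcal H\cap(h_0/2,h_0]$. The entrywise form of (14) gives $|S_h^{(1)}(u)-\Sigma(u)|_{\max}\le\lambda_h$ at the nodes, and Lemma 6 with $B=0$ bounds the error there by $C\rho(h_0)$. The difference between $\Sigma$ and its own interpolant has entries at most $CLn^{-\beta}\le C\lambda(h_0)$, and its rows lie in an $\ell_q$ ball of radius $Cc_0$. Its norm is therefore also at most $C\rho(h_0)$.

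For the lower bound, repeat Cases 1 and 2 with $H=h=h_0$, $\gamma=1$ and $\psi=\min\{\rho(h_0),1\}$. Now $T=1$, so (1) holds for every $\tau$. Each entry has Hölder constant at most $Ca\lambda h^{-\beta}=CaL$. In Case 2 we have $s^2\le n$, and Lemma 9 gives $\mathrm{KL}(P_v,P_0)\le32np^{Ca^2}\le k/32$ for small $a$, because $p\ge n^{1+\delta}$. The rest of the argument is unchanged. □
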